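# The Exact Exponential Cost of Real Parameterizations for Structured State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex diagonal state space model (SSM) can reproduce any bounded impulse response up to time $t$ with moderate parameters. Ran-Milo et al. showed that a real diagonal SSM often needs dimension or parameters exponential in $t$. Their theorem gives only a lower bound, and they left open which oscillations force exponential growth. We determine the cost of a real parameterization for every target and every accuracy. First, we prove lower and upper bounds that agree up to a polynomial in $t$ and a factor $1+1/t$ in the Euclidean error. Second, we show that the exponential rate is governed by an explicit function of time and frequency. For the copy, random and oscillatory targets of Ran-Milo et al., the lower bounds $1.414^t$, $1.414^t$ and $1.682^t$ are replaced by the optimal rates $2.066^t$, $2.414^t$ and $2.414^t$ (bases rounded), and we compute the optimal exponent at every relative Euclidean error. As consequences, we obtain a necessary and sufficient condition for exponential cost at fixed accuracy, and the exact exponent of the training time under gradient flow.

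## 1 Introduction

Diagonal *structured state space models* (*SSMs*) are a standard component of sequence models, and their designers must choose between real and complex parameters. S4 [1] uses complex parameters, Mamba [2] uses real ones, and Mamba-3 [3] returns to complex ones.

Ran-Milo et al. [4] proved that this choice can have an exponential effect. Their main theorem concerns a real SSM that approximates a target impulse response up to time $t$. It bounds the product of dimension and parameter magnitude from below in terms of high-order forward differences of the target. The bound is exponential for a copy mapping, a random mapping and one oscillatory mapping, provided the relative error vanishes as $t$ grows. The theorem does not identify the true exponents, does not show how they depend on accuracy, and cannot certify that a target is easy.

This paper resolves these three points. Our first contribution (Theorem 1) is a two-sided version of their theorem. We expand the target in the eigenvectors of an explicit difference matrix and attach an explicit exponential price to each eigenvector. The resulting lower bound holds in every dimension. Up to a polynomial factor and a factor $1+1/t$ in the error, it is attained in dimension $t$ by a state transition matrix that does not depend on the target.

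Our second contribution (Theorem 2) evaluates the bound. The part of a target located near time $st$ and frequency $\theta$ costs
$$
\exp\Big(t\,R\big(2s\sqrt{1-s^2}\,\sin\theta\big)+o(t)\Big),
$$
where
$$
R(h):=\int_0^{\pi/2}\frac{h\,d\varphi}{\sqrt{1+h\cos\varphi}+\sqrt{1-h\cos\varphi}},\qquad h\in[0,1]. \tag{1}
$$
Under a given budget, the optimal squared error is the energy of the target in the region that the budget does not cover. The table compares our results with those of [4], using the $\ell_1$ error and the error thresholds of that paper. Factors $e^{o(t)}$ are omitted.

| Target | Lower bound in [4] | Optimal cost |
|---|---|---|
| Copy with delay $\lfloor (t-1)/2\rfloor$ | $2^{t/2}$ | $e^{tR(\sqrt3/2)}$, with $e^{R(\sqrt3/2)}\approx2.066$ |
| Random | $2^{t/2}$ | $(1+\sqrt2)^t$ |
| Oscillatory, $(1,0,-1,0,\ldots)$ | $2^{3t/4}$ | $(1+\sqrt2)^t$ |

For all three targets, the cost stays exponential at every fixed relative Euclidean error below one. Thus a real SSM of subexponential size does asymptotically no better than the zero mapping. We also characterize the oscillations that are exponentially costly at fixed accuracy (Corollary 4), and show that the same exponent governs training time (Proposition 1).

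## 2 Preliminaries

### 2.1 Notations

The horizon $t\ge4$ is an integer, and asymptotic notation refers to $t\to\infty$. We write $\odot$ for the entrywise product, $\mathbf 1$ for the all-ones vector, and $a_+$ for $\max\{a,0\}$. Logarithms are natural.

The function $R$ in (1) is continuous and strictly increasing. It satisfies $R(1)=\log(1+\sqrt2)$ and $\frac\pi4h\le R(h)\le R(1)h$ (Lemma 1).

### 2.2 Structured State Space Models

A *real SSM* of dimension $n$ consists of $A=\operatorname{diag}(a_1,\ldots,a_n)$ with $a_m\in(-1,1)$, and $B,C^\top\in\mathbb R^n$. It acts on its input by convolution with $(CB,CAB,CA^2B,\ldots)$. Its *response* up to time $t$ and its *gain* are
$$
x_k=\sum_{m=1}^nC_mB_ma_m^{k-1}\quad(1\le k\le t),\qquad G=\|C^\top\odot B\|_1 .
$$
The quantity bounded in [4] is $n\|C^\top\odot B\|_\infty$. It is at least $G$, so our lower bounds apply to it. Our constructions have $n=t$, in which case it is at most $tG$.

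A *Chebyshev SSM* is a real SSM with $n=t$ and $a_m=\cos\frac{(2m-1)\pi}{2t}$.

A *target* $y\in\mathbb R^t$ holds the first $t$ elements of the impulse response of a linear time-invariant mapping. In [4], $\epsilon$-approximation means $\|x-y\|_1\le\epsilon$, and the training loss is $\|x-y\|_2^2$. We treat both norms. For comparison, a complex SSM of dimension $t$ matches any target with gain at most $2\|y\|_2$ [4, Proposition 5].

### 2.3 Oscillation Levels

For $N\ge2$, put $b_j=j^2(N^2-j^2)$ and $q_j=2j(j+1)$. Let $J_N$ be the symmetric tridiagonal matrix, indexed by $0,\ldots,N-1$, with quadratic form
$$
v^\top J_Nv=\sum_{j=1}^{N-1}b_j(v_j-v_{j-1})^2+\sum_{j=0}^{N-1}q_jv_j^2 . \tag{2}
$$
Sawyer [5] showed that $J_N$ commutes with the Hilbert matrix $H_N=\big(\frac1{j+k+1}\big)_{j,k=0}^{N-1}$.

Split $\mathbb R^t$ into the odd and the even coordinates, forming blocks of sizes $\lceil t/2\rceil$ and $\lfloor t/2\rfloor$. Let $M$ be the $t\times t$ matrix that acts as $N^{-4}J_N$ on a block of size $N$. Choose an orthonormal eigenbasis $\psi_1,\ldots,\psi_t$ of $M$, with each vector supported on one block, and write
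$$
M\psi_i=h_i^2\psi_i .
$$
By Lemma 2 we can take $h_i\in(0,1)$. We call $h_i$ the *oscillation level* of $\psi_i$. For $h\in[0,1]$, let $P_h$ be the orthogonal projection onto $\operatorname{span}\{\psi_i:h_i\ge h\}$.

## 3 Theoretical Analysis

### 3.1 Matching Bounds for Every Target

Our main theorem prices oscillation level $h$ at $e^{tR(h)}$.

**Theorem 1.** *Let $y\in\mathbb R^t$ and $\epsilon\ge0$, and define*
$$
\Gamma(y,\epsilon):=\max_{h\in[0,1]}\ e^{tR(h)}\big(\|P_hy\|_2-\epsilon\big)_+ .
$$

*(i) Every real SSM with $\|x-y\|_2\le\epsilon$, and in particular every real SSM with $\|x-y\|_1\le\epsilon$, satisfies*
$$
n\|C^\top\odot B\|_\infty\ \ge\ G\ \ge\ \frac{\Gamma(y,\epsilon)}{5t^4}.
$$

*(ii) Some Chebyshev SSM satisfies $\|x-y\|_2\le(1+1/t)\epsilon$ and*
$$
G\ \le\ n\|C^\top\odot B\|_\infty\ \le\ t^{35}\,\Gamma(y,\epsilon).
$$

*Proof sketch (proof in Appendix A.1).* Up to polynomial factors, the responses of unit gain form an ellipsoid whose axes are eigenvectors of Hilbert matrices. These axes are the $\psi_i$. A discrete Wronskian identity shows that the length of an axis is polynomially comparable to the first entry of its eigenvector. We estimate that entry from both sides using the recurrence defined by $J_N$, and obtain $e^{-tR(h_i)}$. ∎

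Part (ii) shows that no lower bound valid for Euclidean error can improve on (i), apart from the polynomial factor and the rescaling of $\epsilon$. This covers the forward-difference argument of [4, Theorem 2], which uses only the largest entry of the error.

The case $\epsilon=0$ also settles every other error norm. Up to polynomial factors, the least gain that achieves $\|x-y\|\le\epsilon$ is the value of the convex program $\min\{\Gamma(x,0):\|x-y\|\le\epsilon\}$.

### 3.2 A Time-Frequency Law

We now consider a sequence of nonzero targets $y=y^{(t)}\in\mathbb R^t$. The following definition is a discrete form of the Wigner measure [6].

**Definition 1.** A probability measure $\mu$ on $[0,1]\times[0,\pi]$ is the *time-frequency distribution* of the targets if, for every continuous $g:[0,1]\to\mathbb R$ and every integer $d\ge0$,
$$
\frac1{\|y\|_2^2}\sum_{k=1}^{t-d}g(k/t)\,y_ky_{k+d}\ \longrightarrow\ \int g(s)\cos(d\theta)\,d\mu(s,\theta).
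$$

Every sequence of targets has a subsequence with a time-frequency distribution (Appendix A.2). Define
$$
\chi(s,\theta):=2s\sqrt{1-s^2}\,\sin\theta .
$$

**Theorem 2.** *Suppose the targets have time-frequency distribution $\mu$. Let $r\ge0$ and $G_t=e^{rt+o(t)}\|y\|_2$. Let $\mathcal E_t$ be the infimum of $\|x-y\|_2^2/\|y\|_2^2$ over real SSMs of any dimension with gain at most $G_t$. Then*
$$
\mu\{R(\chi)>r\}\ \le\ \liminf_{t\to\infty}\mathcal E_t\ \le\ \limsup_{t\to\infty}\mathcal E_t\ \le\ \mu\{R(\chi)\ge r\}.
$$
*The upper bound is achieved by Chebyshev SSMs. The two bounds coincide for all but countably many $r$.*

*Proof sketch (proof in Appendix A.2).* Near time $st$, the matrix $M$ multiplies frequency $\theta$ by $\chi(s,\theta)^2$. Comparing moments shows that the distribution of the target's energy over oscillation levels converges to the law of $\chi$ under $\mu$. The estimates behind Theorem 1 then give the result. ∎

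**Special cases.** For $p\in\{1,2\}$, let $G_p(y,\eta)$ be the infimum of the gains of real SSMs with relative error $\|x-y\|_p/\|y\|_p\le\eta$. The next three results sharpen Corollaries 1–3 of [4].

**Corollary 1 (copy).** *Let $y$ be the $k$th standard basis vector, where $k/t\to s\in(0,1)$, and put $h_*=2s\sqrt{1-s^2}$.*

*(a) For fixed $\eta\in(0,1)$, $\ t^{-1}\log G_2(y,\eta)\to R\big(h_*\cos(\pi\eta^2/2)\big)$.*

*(b) If $\eta_t\ge e^{-o(t)}$ and $\limsup\eta_t<1$, then $t^{-1}\log G_1(y,\eta_t)\to R(h_*)$.*

**Corollary 2 (random).** *Fix $\alpha>0$, and let $y_1,y_2,\ldots$ be independent and uniform on $[-\alpha,\alpha]$. Almost surely, the following hold.*

*(a) For fixed $\eta\in(0,1)$, $\ t^{-1}\log G_2(y,\eta)\to R(h)$, where $h\in(0,1)$ is the unique solution of*
$$
\frac2\pi\int_{\arcsin h}^{\pi/2}\sqrt{1-\frac h{\sin\theta}}\;d\theta=\eta^2 .
$$

*(b) If $\eta_t\to0$, then $t^{-1}\log G_1(y,\eta_t)\to\log(1+\sqrt2)$.*

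**Corollary 3 (oscillatory).** *Let $y_k=\cos((k-1)\theta_0)$ for a fixed $\theta_0\in(0,\pi)$.*

*(a) For fixed $\eta\in(0,1)$, $\ t^{-1}\log G_2(y,\eta)\to R\big((1-\eta^4)\sin\theta_0\big)$.*

*(b) If $\theta_0=\pi/2$ and $\eta_t\to\eta\in[0,1)$, then $t^{-1}\log G_1(y,\eta_t)\to R(1-\eta^2)$.*

*Proof sketch (proofs in Appendix A.3).* Parts (a) follow by computing $\mu$. For parts (b), we replace $P_h$ by a smooth function of $M$, which is bounded on $\ell_\infty$ uniformly in $t$. ∎

The table in Section 1 follows from parts (b). For the copy mapping, $s=1/2$ and $R(\sqrt3/2)\approx0.7255$.

### 3.3 Which Oscillations Are Exponentially Costly

Ran-Milo et al. observed that $(1,0,-1,0,\ldots)$ is costly while $(1,-1,1,-1,\ldots)$ is not, and asked for the dividing line [4, Section 3.3.1]. Theorem 1 gives an answer at every accuracy. At fixed root-mean-square accuracy, the answer involves only a first-order difference.

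**Corollary 4.** *Let $(y_k)_{k\ge1}$ be bounded, and put*
$$
\Delta_t=\frac1t\sum_{k=1}^{t-2}(y_{k+2}-y_k)^2 .
$$

*(a) If $\Delta_t\to0$, then real SSMs of dimension $t$ and gain at most $e^{o(t)}$ achieve $\|x-y\|_2=o(\sqrt t)$.*

*(b) If $\Delta_t$ is bounded away from zero along a sequence of horizons, then there are $\eta,r>0$ such that, for all large $t$ in that sequence, $\|x-y\|_2\le\eta\sqrt t$ requires gain at least $e^{rt}$.*

*Proof sketch (proof in Appendix A.4).* The quantity $\Delta_t$ vanishes in the limit exactly when $y^\top My/t$ does. This quadratic form bounds $\|P_hy\|_2^2$ from both sides. ∎

### 3.4 The Exponent of the Training Time

The law of Theorem 2 also holds with training time in place of gain.

**Proposition 1.** *Suppose the targets satisfy $\|y\|_2=1$ and have time-frequency distribution $\mu$. Train $B$ and $C$ by gradient flow on the loss $\|x-y\|_2^2$ for time $e^{rt}$, where $r\ge0$.*

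*(i) Let $A$ be frozen, or trained by the same flow through a smooth parameterization that keeps its diagonal in $(-1,1)$. For any dimension and any initialization with $\|B\|_2^2+\|C^\top\|_2^2\le e^{o(t)}$, the final loss is at least $\mu\{R(\chi)>r\}-o(1)$.*

*(ii) For a Chebyshev SSM with $A$ frozen, initialized at $B=0$ and $C^\top=\mathbf 1$, the final loss is at most $\mu\{R(\chi)\ge r\}+o(1)$.*

*Proof sketch (proof in Appendix A.5).* Along the flow, gain grows at most linearly in time. In case (ii) the flow is a mirror flow for a convex loss, and it approaches the loss of any comparator of gain $G$ in time of order $G\log G$. ∎

## 4 Related Work

The closest work is [4], whose bounds are, to our knowledge, the best previously available for this problem. We take from it the problem, the three test targets and the splitting into odd and even coordinates. Orvieto et al. [7] had earlier linked the benefit of complex eigenvalues to the conditioning of Vandermonde matrices. A complementary line of work limits the number of states instead of the gain. For example, François, Orvieto and Bach [8] treat the copy task, and Song [9] treats algebraically decaying memory. The least gain of a response is an atomic norm, of the kind used for system identification in [10].

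The constant $1+\sqrt2$ is classical in the worst case. It governs the smallest eigenvalue of the Hilbert matrix [11] and the conditioning of Vandermonde matrices with nodes in $[-1,1]$ [12]. Upper bounds on the other eigenvalues of positive definite Hankel matrices appear in [13], and they underlie spectral filtering [14]. These results do not determine the cost of a given target at a given accuracy, which also depends on where the eigenvectors lie in time and frequency.

Our proofs use several existing ideas. The commuting matrix is due to Sawyer [5]; see also Grünbaum [15]. Deducing eigenvalue asymptotics from the eigenvectors of a commuting operator goes back to Slepian; see [16] for the discrete case. Alaifari, Pierce and Steinerberger [17] and Lederman and Steinerberger [18] used commuting operators to relate oscillation to exponential ill-posedness, with unspecified constants in the exponent. The moment computation for slowly varying band matrices follows Kac, Murdock and Szegő [19]. The last step of Lemma 4 is a discrete Sonin–Pólya argument. The mirror-flow description of a product parameterization is known from diagonal linear networks [20].

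## 5 Limitations

First, the polynomial factors in Theorem 1 are not optimized, and for short horizons the explicit bounds of [4] can be numerically stronger. Second, Theorem 2 concerns Euclidean error. For $\ell_1$ error we have a convex program for general targets, and closed forms only in the cases listed. Third, Proposition 1 concerns continuous time, so its upper bound is not an iteration count. Finally, we study a single linear time-invariant layer and report no experiments.

## 6 Discussion

A complex SSM expresses all times and frequencies at moderate gain. For a real SSM, the exponent of the required gain is $R(\chi(s,\theta))$. It vanishes at frequencies $0$ and $\pi$ and at both ends of the horizon. It is largest at frequency $\pi/2$ and time $t/\sqrt2$. In particular, the hardest delay to copy is about $0.71t$, and longer delays become easier because little of the response after the spike is constrained. It would be interesting to find the corresponding law when eigenvalues may have small imaginary parts, which would interpolate between the real and complex cases.

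## Appendix A. Deferred Proofs

For a vector $p$, let $\hat p$ be the polynomial whose coefficients, starting from the constant term, are the entries of $p$. For $p\in\mathbb R^N$,
$$
\int_0^1\hat p^{\,2}=p^\top H_Np,\qquad \max_{[0,1]}\hat p^{\,2}\le N^2\,p^\top H_Np . \tag{3}
$$
The inequality follows from Cauchy–Schwarz, since the orthonormal Legendre polynomial of degree $k$ on $[0,1]$ is bounded by $\sqrt{2k+1}$. For $p\in\mathbb R^t$ with blocks $p_{\rm o}$ and $p_{\rm e}$, we have $\hat p(a)=\hat p_{\rm o}(a^2)+a\,\hat p_{\rm e}(a^2)$. Throughout, $\omega(s):=s^2(1-s^2)$ on $[0,1]$ and $\omega:=0$ elsewhere.

### A.1 Proof of Theorem 1

Let $\psi_i$ lie in a block of size $N$. By Lemmas 2–4, it is an eigenvector of $H_N$, and its eigenvalue $\lambda_i$ satisfies
$$
N^{-31}e^{-2NR(h_i)}\le\sqrt{\lambda_i}\le21N^3e^{-2NR(h_i)} . \tag{4}
$$
We will use $|2N-t|\le1$, $N\le0.6t$ and $e^{R(h)}\le1+\sqrt2$.

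**Lower bound.** Let $p$ be a unit vector with $P_hp=p$, and let $p'$ be one of its blocks. By (3) and (4),
$$
\max_{[0,1]}|\hat p'|\le21N^4e^{-2NR(h)}\|p'\|_2\le3.2\,t^4e^{-tR(h)}\|p'\|_2 ,
$$
where the last step treats the cases $2N\ge t$ and $2N=t-1$ separately. Adding the two blocks gives $|\hat p|\le5t^4e^{-tR(h)}$ on $[-1,1]$. Since $\langle p,x\rangle=\sum_mC_mB_m\hat p(a_m)$, every real SSM satisfies
$$
\|P_hx\|_2\le5t^4e^{-tR(h)}\,G . \tag{5}
$$
Part (i) follows because $\|P_hy\|_2-\epsilon\le\|P_hx\|_2$.

**Upper bound.** Let $V_{km}=a_m^{k-1}$, where the $a_m$ are the Chebyshev nodes. Gauss–Chebyshev quadrature is exact up to degree $2t-1$. Hence, for $p\in\mathbb R^t$,
$$
\|V^\top p\|_2^2=\frac t\pi\int_{-1}^1\frac{\hat p(a)^2\,da}{\sqrt{1-a^2}}\ \ge\ \frac t\pi\int_0^1\Big(\frac{\hat p_{\rm o}(u)^2}{\sqrt u}+\sqrt u\,\hat p_{\rm e}(u)^2\Big)du .
$$
The even block has size at most $t/2$. By (3), the interval $[0,t^{-2}]$ therefore carries at most a quarter of $\int_0^1\hat p_{\rm e}^{\,2}$, and so $\int_0^1\sqrt u\,\hat p_{\rm e}^{\,2}\ge\frac3{4t}\int_0^1\hat p_{\rm e}^{\,2}$. It follows that
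$$
VV^\top\succeq\tfrac15\sum_i\lambda_i\psi_i\psi_i^\top .
$$
Given $x\in\mathbb R^t$, set $C^\top=\mathbf 1$ and $B=V^{-1}x$. The response is $x$, and
$$
\|B\|_2^2=x^\top(VV^\top)^{-1}x\le5\sum_i\langle x,\psi_i\rangle^2/\lambda_i .
$$
By (4), $\lambda_i^{-1/2}\le\frac13t^{31}e^{tR(h_i)}$. Thus every $x$ is the response of a Chebyshev SSM with
$$
G\le t\|B\|_\infty\le t^{33}\max_i\,e^{tR(h_i)}|\langle x,\psi_i\rangle| . \tag{6}
$$
In particular,
$$
P_hx=0\quad\Longrightarrow\quad G\le t^{33}e^{tR(h)}\|x\|_2 . \tag{7}
$$
Since $P_1=0$, this applies to every $x$ when $h=1$.

Now put $T_i=\|P_{h_i}y\|_2$. Let $x$ be the sum of the terms $\langle y,\psi_i\rangle\psi_i$ for which $T_i>(1+1/t)\epsilon$. Either $x=y$, or $y-x=P_{h_i}y$ for an omitted index $i$ of lowest level. In both cases $\|x-y\|_2\le(1+1/t)\epsilon$. Each retained index satisfies
$$
|\langle y,\psi_i\rangle|\le T_i\le(t+1)(T_i-\epsilon),
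$$
so (6) gives part (ii). ∎

### A.2 Proof of Theorem 2

By Lemma 5(a) and Definition 1, for every $m\ge0$,
$$
\frac{y^\top M^my}{\|y\|_2^2}\longrightarrow\int\omega(s)^m(2\sin\theta)^{2m}\,d\mu=\int\chi^{2m}\,d\mu .
$$
Here the error terms of Lemma 5(a) form a matrix of bounded bandwidth, whose norm is $O(1/t)$.

Let $\nu_t$ place mass $\langle y,\psi_i\rangle^2/\|y\|_2^2$ at $R(h_i)$ for each $i$. Moments determine weak convergence on $[0,1]$, and $u\mapsto R(\sqrt u)$ is continuous. Hence $\nu_t$ converges weakly to the law $\nu$ of $R(\chi)$ under $\mu$.

The lower bound is trivial if $r\ge R(1)$. Otherwise take $r'=R(h)>r$. By (5), a response of gain at most $G_t$ has $\|P_hx\|_2=o(\|y\|_2)$. Therefore $\mathcal E_t\ge\nu_t([r',\infty))-o(1)$, and the portmanteau theorem gives $\liminf\mathcal E_t\ge\nu((r',\infty))$. Let $r'\downarrow r$.

For the upper bound, the zero response suffices if $r=0$, and (7) with $h=1$ suffices if $r>R(1)$. Otherwise take $r'=R(h)<r$ and $x=y-P_hy$. By (7), this response is within the budget for large $t$. Its relative squared error is $\nu_t([r',\infty))$, whose limit superior is at most $\nu([r',\infty))$. Let $r'\uparrow r$.

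The two bounds differ only at atoms of $\nu$. ∎

**Existence along subsequences.** Extend $y$ by zero and put $K=\lfloor\sqrt t\rfloor$. Consider the probability measures
$$
\frac1{\pi K\|y\|_2^2}\sum_{l=1-K}^{t-1}\delta_{l_+/t}(ds)\,\Big|\sum_{k=l+1}^{l+K}y_ke^{ik\theta}\Big|^2d\theta
$$
on $[0,1]\times[0,\pi]$. The integral of $g(s)\cos(d\theta)$ against such a measure is
$$
\frac1{K\|y\|_2^2}\sum_lg(l_+/t)\sum_{k=l+1}^{l+K-d}y_ky_{k+d}.
$$
By uniform continuity of $g$, this differs by $o(1)$ from the left side in Definition 1. Any weak limit point is therefore a time-frequency distribution along the corresponding subsequence.

### A.3 Proofs of Corollaries 1–3

**Parts (a).** For the copy target, Definition 1 directly gives $\mu=\delta_s\otimes\mathrm{Unif}[0,\pi]$.

Next, suppose a bounded sequence satisfies
$$
\frac1t\sum_{k\le t}y_ky_{k+d}\to\sigma^2\int\cos(d\theta)\,d\xi(\theta)\qquad\text{for all }d\ge0,
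$$
where $\sigma>0$ and $\xi$ is a probability measure. Approximating $g$ by step functions shows that $\mu=\mathrm{Unif}[0,1]\otimes\xi$. For the random target, the strong law of large numbers for stationary $d$-dependent sequences gives $\xi=\mathrm{Unif}[0,\pi]$ almost surely. For the oscillatory target $\xi=\delta_{\theta_0}$, because $y_ky_{k+d}-\frac12\cos(d\theta_0)$ has bounded partial sums.

For $u\in[0,1]$, the roots of $2s\sqrt{1-s^2}=u$ are $\frac12(\sqrt{1+u}\pm\sqrt{1-u})$. Hence
$$
\big|\{s\in[0,1]:2s\sqrt{1-s^2}>u\}\big|=\sqrt{1-u}. \tag{8}
$$
Where it is positive, $\mu\{\chi>h\}$ is therefore equal, in the three cases, to
$$
\frac2\pi\arccos\frac h{h_*},\qquad\frac2\pi\int_{\arcsin h}^{\pi/2}\sqrt{1-\frac h{\sin\theta}}\,d\theta,\qquad\sqrt{1-\frac h{\sin\theta_0}} .
$$
Each of these decreases continuously and strictly from $1$ to $0$. Also $\|y\|_2=e^{o(t)}$. Let $h$ solve $\mu\{\chi>h\}=\eta^2$. By Theorem 2, gain $e^{rt}$ is eventually sufficient if $r>R(h)$, and eventually insufficient if $r<R(h)$. This proves parts (a).

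**Parts (b).** For $0<h<h'\le1$, an *$(h,h')$-cutoff* is a smooth $f:[0,1]\to[0,1]$ that equals $0$ on $[0,h^2]$ and $1$ on $[h'^2,1]$. If $p=f(M)u$, then $P_hp=p$ and $\|p\|_2\le\|u\|_2$. By (5), every real SSM satisfies
$$
\langle p,y\rangle-\|p\|_\infty\|x-y\|_1\ \le\ \langle p,x\rangle\ \le\ 5t^4e^{-tR(h)}G\,\|u\|_2 . \tag{9}
$$

*Copy.* Take $h<h_*$, an $(h,h_*)$-cutoff, and $u_l=\cos(\pi(l-k)/2)$. Lemma 5(c) gives $\|p\|_\infty\le1+o(1)$ and $p_k\to1$. The left side of (9) is at least $1-\eta_t-o(1)$, so $G\ge e^{tR(h)-o(t)}$. Let $h\uparrow h_*$.

If $h_*=1$, the upper bound follows from (7). Otherwise fix $h\in(h_*,1)$. Let $j_0$ be the position of coordinate $k$ in its block, so that $j_0/N\to s$. Let $v$ be a unit eigenvector of $J_N$ with eigenvalue $E\ge h^2N^4$.

The numbers $U_j$ of Lemma 2 satisfy $U_j/N^4=4\omega(j/N)+O(1/N)$. Hence there is $\delta>0$, independent of $v$ and $t$, such that for large $t$ every $j$ with $|j-j_0|\le\delta N$ lies in $[1,N-2]$ and satisfies $E-U_j\ge\delta N^4$. For such $j$, the eigenvalue equation gives
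$$
|b_jv_{j-1}+b_{j+1}v_{j+1}|=(E-U_j+b_j+b_{j+1})|v_j| .
$$
Since $b_j+b_{j+1}\le N^4/2$, one of the two neighbors of $v_j$ has magnitude at least $(1+2\delta)|v_j|$. Iterating yields $|v_{j_0}|\le(1+2\delta)^{-\lfloor\delta N\rfloor}$. Consequently, for large $t$,
$$
\|P_hy\|_1\le t(1+2\delta)^{-\lfloor\delta N\rfloor}\le\eta_t .
$$
Apply (7) to $x=y-P_hy$, and let $h\downarrow h_*$.

*Random.* Take $h<h'<1$ and $u=y$. By Lemma 5(b), $\|p\|_\infty=O(1)$. By the weak convergence in Appendix A.2, $\langle p,y\rangle\ge\|P_{h'}y\|_2^2\ge ct$ for some $c>0$ and all large $t$. Since $\|x-y\|_1=o(t)$, inequality (9) gives $G\ge e^{tR(h)-o(t)}$. Let $h\uparrow1$. The upper bound is (7) with $h=1$.

*Oscillatory.* Here $y_{k+2}=-y_k$, so Lemma 5(c) applies to $u=y$. It shows that $\|p\|_\infty\le1+o(1)$, and that both $\langle p,y\rangle/\|y\|_1$ and $\|p\|_1/\|y\|_1$ converge to
$$
I_f=\int_0^1f(4\omega(s))\,ds .
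$$
By (8), $\sqrt{1-h'}\le I_f\le\sqrt{1-h}$.

If $h<h'<1-\eta^2$, then $I_f>\eta$, and (9) gives $G\ge e^{tR(h)-o(t)}$. If $1-\eta^2<h<h'$, then $x=y-p$ has relative error tending to $I_f<\eta$. It also satisfies $P_{h'}x=0$, so (7) realizes it with gain at most $e^{tR(h')+o(t)}$. Let $h$ and $h'$ tend to $1-\eta^2$. When $\eta=0$, the upper bound is (7) with $h=1$. ∎

### A.4 Proof of Corollary 4

Suppose $|y_k|\le K$, and put $\varrho_t=y^\top My/t$. By (2),
$$
\varrho_t=\frac1t\sum_{k=1}^{t-2}\omega(k/t)(y_{k+2}-y_k)^2+O(1/t).
$$
The spectral decomposition of $M$ gives, for $h\in(0,1]$,
$$
t(\varrho_t-h^2K^2)\le\|P_hy\|_2^2\le t\varrho_t/h^2 .
$$

(a) Here $\varrho_t\to0$. We may assume $\varrho_t>0$, since otherwise the target is zero. Take $h=\varrho_t^{1/4}$ and apply (7) to $x=y-P_hy$. The squared error is at most $t\sqrt{\varrho_t}$, and the gain is at most $e^{o(t)}$.

(b) Indices with $k/t\notin[\delta,1-\delta]$ contribute at most $8K^2\delta+o(1)$ to $\Delta_t$, and $\omega$ is bounded away from zero on $[\delta,1-\delta]$. Choosing $\delta$ small gives $\varrho_t\ge\varrho>0$ for all large $t$ in the sequence. With $h^2=\varrho/(2K^2)$ we get $\|P_hy\|_2^2\ge\varrho t/2$. Theorem 1(i) proves the claim with $\eta=\sqrt\varrho/2$ and $r=R(h)/2$. ∎

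### A.5 Proof of Proposition 1

(i) Let $W(\tau)$ be the concatenation of $B$ and $C^\top$ at time $\tau$, and let $\ell(\tau)$ be the loss. Gradient flow satisfies $\dot\ell\le-\|\dot W\|_2^2$. By Cauchy–Schwarz, $\|W(\tau)-W(0)\|_2^2\le\tau\ell(0)$. Therefore
$$
G(\tau)\le\tfrac12\|W(\tau)\|_2^2\le\|W(0)\|_2^2+\tau\ell(0).
$$
Also $\ell(0)\le(1+\sqrt t\,G(0))^2\le e^{o(t)}$. The final gain is thus at most $e^{rt+o(t)}$, and Theorem 2 applies.

(ii) The displacement bound above shows that the flow exists for all time. Put $c=C^\top\odot B$ and $\mathcal L(c)=\|Vc-y\|_2^2$, and let $u(\tau)=-\int_0^\tau\nabla\mathcal L(c(\tau'))\,d\tau'$. The flow reads $\dot B_m=C_m\dot u_m$ and $\dot C_m=B_m\dot u_m$. Hence $B_m=\sinh u_m$, $C_m=\cosh u_m$ and $c_m=\frac12\sinh2u_m$.

For a comparator $c^*$ with $\|c^*\|_1=G^*$, define
$$
\Psi=\sum_m\Big(\tfrac14(\cosh2u_m-1)-c_m^*u_m\Big).
$$
Initially $\Psi=0$. Minimizing each summand over $u_m$ gives $\Psi\ge-\frac12G^*\operatorname{arsinh}(2G^*)$. By convexity,
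$$
\dot\Psi=\langle\nabla\mathcal L(c),c^*-c\rangle\le\mathcal L(c^*)-\mathcal L(c).
$$
The loss is nonincreasing, so integration yields
$$
\mathcal L(c(\tau))\le\mathcal L(c^*)+\frac{G^*\operatorname{arsinh}(2G^*)}{2\tau}.
$$
The case $r=0$ is trivial, since the initial loss is $1$. For $0\le r'<r$, Theorem 2 supplies a comparator with $G^*\le e^{r't}$ and loss at most $\mu\{R(\chi)\ge r'\}+o(1)$. At $\tau=e^{rt}$ the last term tends to zero. Let $r'\uparrow r$. ∎

## Appendix B. Auxiliary Lemmas

The map $s\mapsto2s\sqrt{1-s^2}$ is increasing on $[0,1/\sqrt2]$, with inverse
$$
\zeta(u)=\frac u{\sqrt{1+u}+\sqrt{1-u}} .
$$
For $h\in(0,1]$, define the nonincreasing function
$$
\kappa_h(s)=\operatorname{arcosh}\frac h{2s\sqrt{1-s^2}}\quad\text{for }0<s\le\zeta(h),\qquad\kappa_h(s)=0\quad\text{for }s>\zeta(h).
$$

**Lemma 1.** *We have $R(h)=\int_0^\infty\kappa_h$. On $(0,1]$, the ratio $R(h)/h$ increases continuously from $\pi/4$ to $\log(1+\sqrt2)$.*

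*Proof.* Integration by parts gives
$$
\int_0^\infty\kappa_h=\int_0^h\operatorname{arcosh}(h/u)\,d\zeta(u)=\int_0^h\frac{h\,\zeta(u)\,du}{u\sqrt{h^2-u^2}} .
$$
Substituting $u=h\cos\varphi$ yields (1). The denominator in (1) decreases in $h$. It equals $2$ at $h=0$ and $2\sin(\varphi/2+\pi/4)$ at $h=1$, which gives the two endpoint values. ∎

**Lemma 2.** *Put $z_j=j+\frac12$ and $U_j=2b_j+2b_{j+1}+q_j$. The $U_j$ are integers, and*
$$
U_j=4z_j^2(N^2-1-z_j^2)+N^2-\tfrac34<N^4 . \tag{10}
$$
*The eigenvalues of $J_N$ lie in $(0,N^4)$, and each eigenvector of $J_N$ is an eigenvector of $H_N$.*

*Proof.* Expanding gives the identity in (10), and its right side is at most $(N^2-1)^2+N^2-\frac34<N^4$. By (2), $0<v^\top J_Nv\le\sum_jU_jv_j^2$ for $v\ne0$. The off-diagonal entries $-b_1,\ldots,-b_{N-1}$ are nonzero, so the spectrum of $J_N$ is simple. The last claim now follows from $J_NH_N=H_NJ_N$ [5]. ∎

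In the next two lemmas, $v$ is a unit vector with $J_Nv=Ev$, $E=h^2N^4$ and $H_Nv=\lambda v$. We set $v_{-1}=v_N=0$.

**Lemma 3.** *We have $\lambda/(2N^2)\le v_0^2\le N^2\lambda$.*

*Proof.* The upper bound is (3) evaluated at $0$. For the lower bound, let $b(u)=u^2(N^2-u^2)$, and extend $J_N$ to rational functions by
$$
(\mathcal Jf)(z)=b(z-\tfrac12)\big(f(z)-f(z-1)\big)+b(z+\tfrac12)\big(f(z)-f(z+1)\big)+(2z^2-\tfrac12)f(z).
$$
Acting in the variable $z$,
$$
(z+w)\,\mathcal J_z\frac1{z+w}=\frac{b(z+\frac12)}{z+w+1}-\frac{b(z-\frac12)}{z+w-1}+2z^2-\tfrac12 .
$$
This expression is symmetric in $z$ and $w$. Indeed, by $b(u)-b(u')=(u^2-u'^2)(N^2-u^2-u'^2)$, subtracting the swapped expression leaves $(z-w)(-2z-2w)+2z^2-2w^2=0$.

Let $f(z)=\sum_kv_k/(z+z_k)$. The symmetry just shown, together with $b(0)=b(N)=0$ and $J_N^\top=J_N$, gives
$$
\mathcal Jf=\sum_k\frac{(J_Nv)_k}{z+z_k}=Ef .
$$
Since $b$ is even, $z\mapsto f(-z)$ solves the same equation. Cross-multiplying the two equations and subtracting shows that the discrete Wronskian
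$$
\mathcal W(u)=b(u)\big[f(\tfrac12+u)f(\tfrac12-u)-f(-\tfrac12+u)f(-\tfrac12-u)\big]
$$
satisfies $\mathcal W(z+\frac12)=\mathcal W(z-\frac12)$. A periodic rational function is constant, so we may compare two limits of $\mathcal W$.

As $u\to0$, we have $f(-\frac12\pm u)=\pm v_0/u+O(1)$, and hence $\mathcal W(u)\to N^2v_0^2$. For the limit $u\to\infty$, note that the coefficient of $v_jv_k$ in the bracket is
$$
\frac{-(z_j+z_k)}{\big((z_j+u)^2-\frac14\big)\big((z_k-u)^2-\frac14\big)},
$$
while $b(u)\sim-u^4$. With $Z=\operatorname{diag}(z_j)$, it follows that
$$
N^2v_0^2=\sum_{j,k}(z_j+z_k)v_jv_k=2(Zv)^\top\mathbf 1\mathbf 1^\top v .
$$
Finally, $\mathbf 1\mathbf 1^\top=ZH_N+H_NZ$, so
$$
N^2v_0^2=2\lambda\|Zv\|_2^2+2(Zv)^\top H_N(Zv)\ge\lambda/2 .\qquad∎
$$

**Lemma 4.** *We have $N^{-30}e^{-2NR(h)}\le|v_0|\le2e^2N^2e^{-2NR(h)}$.*

*Proof.* Put $L=\lfloor N\zeta(h)\rfloor$, $\rho_j=e^{2\kappa_h(j/N)}$ and $\Pi=\prod_{j=1}^L\rho_j$. The function $\kappa_h$ is nonincreasing and is at most $\log(\sqrt2/s)$ on $(0,1]$. Comparing sums with integrals and using Lemma 1,
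$$
\frac{e^{2NR(h)}}{2e^2N^2}\le\Pi\le e^{2NR(h)} .
$$
It therefore suffices to show $N^{-30}\le|v_0|\Pi\le1$.

By Lemma 3, $v_0\ne0$. Set $w_j=(-1)^jv_j/v_0$. The eigenvalue equation becomes
$$
b_j(w_j+w_{j-1})+b_{j+1}(w_j+w_{j+1})=(E-q_j)w_j . \tag{11}
$$
For $0\le j<L$ we have $2(j+1)^2\le N^2$, and so
$$
b_{j+1}-b_j=(2j+1)\big(N^2-j^2-(j+1)^2\big)\ge(2j+1)^2\ge q_j+1 . \tag{12}
$$
For $1\le j\le L$, put $X_j=b_j(1+\rho_j)$ and $Y_j=b_j(1+1/\rho_j)$. The definition of $\rho_j$ gives $X_j+Y_j=E$, $X_jY_j=Eb_j$ and $0<Y_j\le E/2$. Thus
$$
E(b_{j+1}-b_j)=(Y_{j+1}-Y_j)(E-Y_j-Y_{j+1}),
$$
and (12) implies
$$
Y_{j+1}-Y_j\ge q_j\qquad(1\le j<L). \tag{13}
$$

*Step 1: lower bound on the growth up to index $L$.* We claim that $w_j\ge\rho_jw_{j-1}>0$ for $1\le j\le L$. For $j=1$, this follows from $b_1(1+w_1)=E\ge X_1$. If it holds at some $j<L$, then (11) and (13) give
$$
b_{j+1}(w_j+w_{j+1})\ge(E-q_j-Y_j)w_j\ge X_{j+1}w_j ,
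$$
which is the claim at $j+1$. Hence $|v_0|\Pi\le|v_L|\le1$. This also holds when $L=0$.

*Step 2: upper bound on the growth up to index $L+3$.* Suppose $L\ge1$, and put
$$
F_j=b_j(w_j-w_{j-1}/\rho_j)=b_j(w_j+w_{j-1})-Y_jw_{j-1}.
$$
Then $F_1\le E$. For $1\le j<L$, (11) and (13) give
$$
F_{j+1}=(E-q_j-Y_{j+1})w_j-b_j(w_j+w_{j-1})\le X_jw_j-b_j(w_j+w_{j-1})=\rho_jF_j .
$$
So $b_L(w_L-w_{L-1})\le F_L\le N^4\Pi$.

By (12), $U_{L-1}\le4b_L-1\le E-1$. Equation (11) at $j=L-1$ then yields
$$
b_L(w_L-w_{L-1})=b_{L-1}(w_{L-1}-w_{L-2})+(E-U_{L-1})w_{L-1}\ge w_{L-1}.
$$
Hence $w_L\le2b_L(w_L-w_{L-1})\le2N^4\Pi$. Thus $|w_j|\le2N^4\Pi$ for all $j\le L$, which also holds when $L=0$.

For $j\le N-2$, equation (11) gives $|w_{j+1}|\le2N^4\max\{|w_j|,|w_{j-1}|\}$. Therefore
$$
|v_j|\le16N^{16}\,\Pi\,|v_0|\qquad\text{for }j\le\min\{L+3,N-1\}. \tag{14}
$$

*Step 3: polynomial growth afterwards.* Let $m$ maximize $|v_m|$, so that $|v_m|\ge N^{-1/2}$. If $m\le L+3$, then (14) finishes the proof. Assume $m>L+3$, and set
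$$
S_j=v_j+v_{j-1},\quad D_j=v_j-v_{j-1},\quad\alpha_j=E-q_j,\quad\beta_j=U_j-E .
$$
The eigenvalue equation has the two equivalent forms
$$
b_jD_j-b_{j+1}D_{j+1}=\alpha_jv_j,\qquad b_jS_j+b_{j+1}S_{j+1}=\beta_jv_j . \tag{15}
$$
Multiplying both by $v_m$ at $j=m$ shows that $\alpha_m,\beta_m\ge0$.

We claim that $\alpha_j,\beta_j\in[1,N^4]$ for $L+3\le j<m$. The upper bounds follow from Lemma 2. The $q_j$ are strictly increasing integers, so $\alpha_j\ge\alpha_m+1$. By (10), $U_j$ is a strictly concave function of $z_j^2$, with maximum at $z_j^2=(N^2-1)/2$. There are two cases.

- If $L+2\le N/\sqrt2$, then $4b_{L+1}$ and $4b_{L+2}$ exceed $E$. So $U_{L+1}>E$, and $U_j>\min\{U_{L+1},U_m\}\ge E$.
- Otherwise, $U$ is strictly decreasing from index $L+2$ on, and $U_j>U_m\ge E$.

In both cases, integrality of the $U_j$ gives $\beta_j\ge1$.

For $j$ in this range, define
$$
Q_j^-=\alpha_jS_j^2+\beta_jD_j^2,\qquad Q_j^+=\alpha_jS_{j+1}^2+\beta_jD_{j+1}^2 .
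$$
Factoring differences of squares and using (15),
$$
b_{j+1}^2Q_j^+-b_j^2Q_j^-=2\alpha_j\beta_j(b_{j+1}-b_j)v_j^2 .
$$
Since $2v_j=S_j+D_j$ and $\alpha_j+\beta_j=2(b_j+b_{j+1})$, Cauchy–Schwarz gives $2\alpha_j\beta_jv_j^2\le(b_j+b_{j+1})Q_j^-$. Considering both signs of $b_{j+1}-b_j$, we obtain
$$
Q_j^+\le\max\{1,b_j/b_{j+1}\}^2\,Q_j^- .
$$
Since $\alpha_j$ is decreasing, we also have $Q_{j+1}^-\le\max\{1,\beta_{j+1}/\beta_j\}\,Q_j^+$ whenever $j+1<m$.

The sequences $b_j$ and $\beta_j$ are unimodal, and on the indices used they take values in $[1,N^4]$. The products of the two kinds of factors therefore telescope to at most $N^8$ and $N^4$. Hence
$$
2v_m^2\le Q_{m-1}^+\le N^{12}Q_{L+3}^-\le2N^{16}\big(v_{L+2}^2+v_{L+3}^2\big).
$$
Together with (14), this gives $N^{-1/2}\le23N^{24}\Pi|v_0|$. Since $N\ge2$, we conclude that $|v_0|\Pi\ge N^{-30}$. ∎

**Lemma 5.** *Extend $M$ by zero to a matrix indexed by $\mathbb Z\times\mathbb Z$ in part (a), and let $f\in C^\infty[0,1]$ in parts (b) and (c).*

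*(a) Fix $m\ge1$ and write $(2\sin\theta)^{2m}=\sum_{|d|\le2m}\gamma_{m,d}e^{id\theta}$. Then $(M^m)_{k,k+d}=0$ for $|d|>2m$. For $|d|\le2m$, uniformly in $k\in\mathbb Z$,*
$$
(M^m)_{k,k+d}=\omega(k/t)^m\gamma_{m,d}+O(1/t).
$$

*(b) The operator norm of $f(M)$ on $\ell_\infty$ is bounded independently of $t$.*

*(c) If $u\in\mathbb R^t$ satisfies $\|u\|_\infty\le1$ and $u_{k+2}=-u_k$, then $(f(M)u)_k=f(4\omega(k/t))\,u_k+o(1)$ uniformly in $k$.*

*Proof.* (a) If coordinate $k$ has position $j$ in its block, then $j/N=k/t+O(1/t)$. Also $b_j/N^4=\omega(j/N)$ and $q_j/N^4=O(t^{-2})$. The function $\omega$ is Lipschitz on $\mathbb R$ and vanishes outside $(0,1)$. This proves the case $m=1$, including the boundary rows, with coefficients $-1,2,-1$ at $d=-2,0,2$. The general case follows by multiplying the band matrices and using the Lipschitz property again.

(b) Expand $f(z)=\sum_{m\ge0}f_m\mathsf T_m(2z-1)$ in Chebyshev polynomials. Smoothness gives $\sum_m|f_m|\sqrt{2m+1}<\infty$. The matrix $\mathsf T_m(2M-I)$ has spectral norm at most $1$ and at most $2m+1$ nonzero entries in each row. Its norm on $\ell_\infty$ is therefore at most $\sqrt{2m+1}$.

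(c) Extend $u$ to $\mathbb Z$ by the rule $u_{k+2}=-u_k$. Then $\sum_d\gamma_{m,d}u_{k+d}=4^mu_k$, so (a) proves the claim for polynomials. By the estimate in (b), the tail of the Chebyshev series is small on $\ell_\infty$ uniformly in $t$. The claim for $f$ follows. ∎
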